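# Generalized spanning trees of polylogarithmic stretch in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the generalized minimum spanning tree (GMST) problem must be relaxed to become tractable. Suppose that an undirected $n$-node graph with nonnegative costs contains a tree with exactly one node from each cluster. For every fixed $\delta>0$ we select, in polynomial time, one node from each cluster and connect these nodes by paths of $O(\log^{2+\delta}n)$ edges each, at $O(\log^{2+\delta}n)$ times the optimal cost. This gives an $O(\log^{2+\delta}n)$-approximation for the metric generalized bottleneck spanning tree problem. The exponent 2 cannot be lowered unless $\mathcal{NP}$ has quasi-polynomial Las Vegas algorithms. Our procedure gives the same type of ratio for the min–max shortest path and group Steiner tree problems with many cost scenarios in undirected graphs.

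*Keywords:* Combinatorial optimization; Generalized minimum spanning tree problem; Bottleneck spanning trees; Robust shortest paths

## 1. Introduction

An instance of the generalized minimum spanning tree (GMST) problem is an undirected graph with edge costs, whose $n$ nodes are grouped into $m$ clusters. One looks for a cheapest tree having *exactly* one node in every cluster. The problem is due to Myung, Lee and Tcha [15], who showed that it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. Pop, Kern and Still [17] solve it exactly by separating global from local decisions, and they point out that it is hard even on trees.

Approximation algorithms therefore assume the triangle inequality, which amounts to letting two selected nodes be linked by any path. The ratio $2\rho$ is then attainable for clusters of size at most $\rho$ [18]. The ratio $O(\log^2m)$ follows from recent work on the group Steiner tree problem [4], see also [9]. These guarantees say nothing about the length of a single link. The longest link was studied by Biniaz, Maheshwari and Smid [5] for clusters of size at most two, where they gave a 3-approximation and proved that ratios below 2 are $\mathcal{NP}$-hard.

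We treat clusters of arbitrary size. For every fixed $\delta>0$, links of $O(\log^{2+\delta}n)$ edges make every feasible instance tractable, with the same factor in the cost (Theorem 1). Links of $\log^{2-\delta}n$ edges do not, unless $\mathcal{NP}$ has quasi-polynomial Las Vegas algorithms (Theorem 3). The other natural relaxation keeps single edges and admits several nodes per cluster. It fails even with $n^{o(1)}$ nodes per cluster, for a computable $o(1)$, unless FPT = W[1] (Theorem 4).

The core of our algorithm finds a path which is short for many cost functions at once. For this min–max shortest path problem, the polynomial-time ratios known to us are $\tilde O(\sqrt n)$, by Kasperski and Zieliński [11], and $n^{\varepsilon}$, by Bamas, Li and Rohwedder [3]. The polylogarithmic ratios of Li, Xu and Zhang [13] and of Makarychev, Ovsiankin and Tani [14] need quasi-polynomial time in general graphs. We obtain a polylogarithmic ratio in polynomial time, although only for undirected graphs (Theorem 5). The theorem also covers degree-bounded group Steiner trees, for which polylogarithmic guarantees in polynomial time were known on trees and for bounded treewidth [8,12].

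We borrow several tools:

- the recursion over the pieces of an unknown path [6,13,14], with the wide branching of [3];
- exponential weights [2,16];
- the merging of clusters in $O(\log\log n)$ phases, as for spanners and emulators [1,7].

The new ingredient is a way of sharing recursive calls between nearby nodes, which makes their number polynomial. The degree of the polynomial is exponential in $1/\delta$, so the result is a theoretical one.## 2. Definitions and complexity of the relaxed problems

Consider an undirected graph $G=(V,E)$ with rational costs $c_e\ge0$ and a partition of its $n$ nodes into clusters $V_1,\dots,V_m$, where $m\ge2$. A *generalized spanning tree* is a tree in $G$ with exactly one node from each cluster. We write OPT for the least cost of such a tree.

A *generalized spanning tree of stretch* $\alpha$ is a tree on one selected node from each cluster, in which every edge is realized by a path of $G$ with at most $\alpha$ edges. These paths are the *links*, and their inner nodes are unrestricted. The cost of the tree is the sum of the costs of its links. Stretch 1 gives the GMST problem. Our main result is the following.

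**Theorem 1.** *For every fixed $\delta>0$ there is a deterministic polynomial-time algorithm which, given a graph that has a generalized spanning tree, finds one of stretch $O(\log^{2+\delta}n)$ and cost $O(\log^{2+\delta}n)\cdot\mathrm{OPT}$.*

In the *metric generalized bottleneck spanning tree problem*, $G$ is complete and $c$ satisfies the triangle inequality. The objective is to minimize the largest edge cost of a generalized spanning tree. Applying Theorem 1 to the edges of cost at most $B$, for each edge cost $B$, gives:

**Corollary 2.** *For every fixed $\delta>0$, the metric generalized bottleneck spanning tree problem has a polynomial-time $O(\log^{2+\delta}n)$-approximation.*

Theorem 1 is proved in Sections 3 and 4. We first show that its exponent is the right one.

**Theorem 3.** *Let $\delta>0$ be fixed. Unless $\mathcal{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, the metric generalized bottleneck spanning tree problem has no polynomial-time $\log^{2-\delta}n$-approximation, even for tree metrics. Under the same assumption, the stretch in Theorem 1 cannot be reduced to $\log^{2-\delta}n$.*

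**Proof.** The group Steiner tree problem asks for a shortest subtree meeting $g$ given node sets. Halperin and Krauthgamer [10] proved, under the stated assumption, that on trees of input size $N$ it cannot be approximated within $\log^{2-\delta}N$ for any fixed $\delta>0$. By rounding and subdividing edges, we may assume that all edges have length 1 and that the optimum $L$ is at least $g$. This loses a constant factor and enlarges the instance polynomially. We try every value of $L$.

Create $L+1$ clusters, each with a new leaf attached to every node of the tree. For each group, create one more cluster with a new leaf attached to every node of the group. The new edges have length 1, and costs are tree distances between the new leaves.

Place the first $L+1$ clusters at the nodes of an optimal Steiner tree, and each other cluster where this tree meets its group. This gives bottleneck at most 3. Conversely, a solution of bottleneck $3\alpha$ has $L+g$ edges. It therefore yields a group Steiner tree of length at most $3\alpha(L+g)\le6\alpha L$. The first assertion follows, and the second follows from it as in Corollary 2. $\square$

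We turn to the second relaxation. A lower bound of the same form was proved for directed Steiner trees by Hajiaghayi and Yun [9].

**Theorem 4.** *Let $\psi$ be positive, computable, nondecreasing and unbounded. Unless* FPT = W[1], *no polynomial-time algorithm finds, in every graph that has a generalized spanning tree, a tree with at least one and at most $n^{1/\psi(n)}$ nodes from each cluster.*

**Proof.** We reduce from deciding whether a graph $\Gamma$ on $\nu$ vertices has a clique of size $k\ge2$. Choose a prime $q$ with $\nu^{1/k}\le q\le4\nu^{1/k}$. Identify the vertices of $\Gamma$ with distinct polynomials of degree less than $k$ over $\mathbb F=\mathbb F_q$. Let $I_1,\dots,I_P$ be the two-element subsets of $\{1,\dots,k\}$. For $x\in\mathbb F^k$, let $x^{(l)}$ denote $x$ with its $l$th entry erased. We build $G$ as follows.

(a) For $0\le i<k$ and $x\in\mathbb F^i$, the cluster $C_x$ consists of the nodes $(x,y,f)$, where $y\in\mathbb F^i$ and $f$ is a vertex of $\Gamma$. For $x\in\mathbb F^k$ and $0\le e\le P$, the cluster $C_{x,e}$ consists of the nodes $(x,y,e)$, where $y\in\mathbb F^k$. In this case we put $C_x=C_{x,0}$.

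(b) A root $o$ forms its own cluster and is adjacent to all of $C_\emptyset$. For each $t\in\mathbb F$, the node $(x,y,f)$ is adjacent to the nodes of $C_{(x,t)}$ whose second entry is $(y,f(t))$.

(c) A *counter* is a tuple $(e,l,x^{(l)},f)$ with $l\in I_e$. Each counter owns $k$ clusters. Each of these contains a spare node, adjacent only to $o$.

(d) Let $x,y\in\mathbb F^k$ and $I_e=\{i,j\}$. For each pair of adjacent vertices $f_i,f_j$ with $f_i(x_i)=y_i$ and $f_j(x_j)=y_j$, there is a *chain* from $(x,y,e-1)$ to $(x,y,e)$. It has one inner layer for each $l\in I_e$ and each vertex $f\ne f_l$ with $f(x_l)=y_l$. This layer consists of $k$ new nodes, one in each cluster of the counter $(e,l,x^{(l)},f)$. Consecutive layers, including the two end nodes, are completely joined.

The graph has $n\le2^{O(k)}\nu^{O(1)}$ nodes.

Suppose that $f_1,\dots,f_k$ is a clique. In the clusters of (a), select the nodes with $y_l=f_l(x_l)$ for all $l$, taking the third entry $f_{i+1}$ at depth $i<k$. Use the chains that belong to the clique. Distinct polynomials agree at fewer than $k$ points, so fewer than $k$ layers of these chains belong to any one counter. We select their nodes from distinct clusters, and take spare nodes in the remaining clusters. The selection is connected, so $G$ has a generalized spanning tree.

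Now let $T$ be a tree with between 1 and $A$ nodes in each cluster, where $k^3A^2\le q$. Suppose that $\Gamma$ has no $k$-clique. For each $x\in\mathbb F^k$, follow the path in $T$ from a node $(x,y,P)$ to $o$. This path crosses a chain for every $e$. The entry $y_l$ is preserved until the path first enters $C_{(x_1,\dots,x_{l-1})}$. Hence it enters at a node whose third entry $g_l$ satisfies $g_l(x_l)=y_l$.

Since $g_1,\dots,g_k$ is not a clique, one of the crossed chains has $f_l\ne g_l$ for some $l\in I_e$. The path thus contains a node of the counter $(e,l,x^{(l)},g_l)$, and we charge $x$ to this node. Different $x$ are charged to different nodes. For fixed $e$, $l$ and $x^{(l)}$ there are at most $A$ possible $g_l$, and each counter has at most $kA$ nodes in $T$. Therefore
$$q^k\le 2Pq^{k-1}kA^2<k^3A^2q^{k-1}\le q^k,$$
a contradiction.

For $A=n^{1/\psi(n)}$, the condition $k^3A^2\le q$ holds once $\nu$ exceeds a computable function of $k$. We can then decide the clique problem by running the algorithm and checking its output. Smaller instances are solved by enumeration. $\square$

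## 3. Formulations with loads

Let $H$ be an undirected graph, possibly with parallel edges. Each edge $e$ has rational *loads* $a_1(e),\dots,a_k(e)\ge0$. The load $a_j(Q)$ of a walk or tree $Q$ is the sum over its edges, counted with multiplicity. We put $\|Q\|=\max_ja_j(Q)$ and call $Q$ *feasible* if $\|Q\|\le1$. Edges that are not feasible are deleted. Throughout, $N$ is an upper bound on the numbers of nodes, edges, loads and groups.

**Theorem 5.** *Let $\delta>0$ be fixed. Suppose that a feasible tree of the undirected graph $H$ meets each of $m$ given node sets (groups). Then a tree $T$ meeting all groups, with $\|T\|=O(\log^{2+\delta}N)$, can be found in deterministic polynomial time.*

After guessing the optimum within a factor 2 and scaling, this is an approximation algorithm for the min–max group Steiner tree problem. Two singleton groups give the min–max shortest path problem. A degree bound $b_v$ is expressed by a load $1/b_v$ on the edges at $v$.

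**Proof of Theorem 1 from Theorem 5.** Join two nodes in $H$ if $G$ has a path of at most three edges between them. Let $c'$ be the least cost of such a path.

We use the ordering of Sekanina [19]. Traverse an optimal tree depth first. List each node of even depth on its first visit and each node of odd depth on its last visit. Every step from odd to even depth lists one of its two ends, so consecutive listed nodes are at most three steps apart. Thus $H$ has a path of cost at most $2\,\mathrm{OPT}$ with exactly one node from each cluster.

Guess $C\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among the numbers $2^ic_e$ with $0\le i\le\lceil\log_2n\rceil$. The path is feasible for the loads
$$a_j(uv)=\tfrac12|\{u,v\}\cap V_j|\quad(1\le j\le m),\qquad a_{m+1}(uv)=\frac{c'(uv)}{2C}.$$
If $C=0$, we instead keep only edges of cost zero and omit the last load. Theorem 5, with the clusters as groups, gives a tree $T$ with $\|T\|\le A$ for an integer $A=O(\log^{2+\delta}n)$.

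Write down the closed walk around $T$, in which each node $v$ occupies $\deg_T(v)$ positions. Every cluster occupies between 1 and $2A$ positions. Cut the sequence into blocks of $2A$ positions, the last one possibly incomplete. Any $t$ complete blocks meet at least $t$ clusters. By Hall's theorem we can select one position in each complete block, all from different clusters.

For every remaining cluster, select any one of its positions. Link consecutive selected positions along the walk. Each link has fewer than $12A$ edges of $G$, and the total cost is at most $2c'(T)\le8A\cdot\mathrm{OPT}$. $\square$

Next we reduce trees to paths. For $0<\lambda\le1$ and a walk $P$, put
$$\varphi_j(P)=\prod_{e\in P}(1+\lambda a_j(e))\ \ge\ 2^{\lambda a_j(P)}.$$

**Proposition 6.** *For fixed $\delta>0$ there is $\lambda=\lambda(N)\in(0,1]$, with $1/\lambda=O(\log^{1+\delta}N)$, for which the following holds. Given rational weights $\pi_j\ge0$ and nodes $u,v$ joined by a feasible path, one can find in polynomial time a $u$–$v$ walk $P$ with*
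$$\sum_j\pi_j(\varphi_j(P)-1)\le4\lambda\sum_j\pi_j. \tag{1}$$

**Proof of Theorem 5 from Proposition 6.** Guess a node $z$ of the feasible tree. We proceed in rounds and maintain numbers $\Phi_1,\dots,\Phi_k$, initially 1.

Suppose that $g$ groups have not yet been met. Take copies $0,\dots,g$ of $H$, with all loads halved. For each unmet group $S$, each $v\in S$ and each $1\le t\le g$, join the copies $t-1$ and $t$ of $v$. This edge has load 1 in a new coordinate $S$ and load 0 elsewhere. The walk around the feasible tree shows that a feasible path joins the copies $0$ and $g$ of $z$. All these graphs have size polynomial in $N$, so we use one $\lambda$ in all rounds.

Apply Proposition 6 with $\pi_j=\Phi_j/\sum_i\Phi_i$ and $\pi_S=1/g$. Then multiply each $\Phi_j$ by $\varphi_j(P)$. By (1), the sum of the $\Phi_j$ grows by a factor of at most $1+8\lambda$. Also,
$$\sum_S\bigl(2^{\lambda a_S(P)}-1\bigr)\le8\lambda g,\qquad\text{while}\qquad\sum_Sa_S(P)\ge g.$$
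Since $2^x-1\ge16x$ for $x\ge7$, the groups with $a_S(P)\ge7/\lambda$ contribute at most $g/2$ to the last sum. Hence at least $\lambda g/14$ groups have $a_S(P)>0$. The projection of $P$ to $H$ is a closed walk through $z$ which meets these groups.

All groups are met after at most $1+14\lambda^{-1}\ln m$ rounds. At that point $\Phi_j\le ke^8m^{112}$ for all $j$. The projected walks thus have total load $O(\lambda^{-1}\log N)$ in each coordinate. We return a spanning tree of their union. $\square$

Our last formulation is fractional. A *route* from $u$ to $v$ is one of the following:

- an edge $uv$, or the empty walk if $u=v$. It has depth 0 and size 1.
- a *concatenation* of routes with matching ends. Its depth is one more than their largest depth, and its size is the sum of their sizes.
- an *average* of routes from $u$ to $v$. Its depth and size are the largest among these routes.

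A function on the edges extends to routes by taking sums over concatenations and arithmetic means over averages. This defines $a_j(W)$ and $\|W\|$ for a route $W$. The route is *$M$-bounded* if $\|W'\|\le M$ for every route $W'$ occurring in its construction, including $W$ itself. Since $H$ is undirected, routes can be reversed.

**Proposition 7.** *Let $W$ be an $M$-bounded route of depth at most $\Delta$, and let $\lambda M\Delta\le\frac12$. For any weights $\pi\ge0$, one can extract from $W$ a walk $P$ with the same ends such that*
$$\sum_j\pi_j(\varphi_j(P)-1)\le2\lambda\sum_j\pi_ja_j(W).$$

**Proof.** Put $\mu_t=\lambda/(1-t\lambda M)$. We prove the inequality with $\mu_t$ in place of $2\lambda$ for routes of depth at most $t\le\Delta$, by induction on their construction. It is clear for edges and empty walks. For an average, continue with the member that minimizes $\sum_j\pi_ja_j$.

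Let $W$ be the concatenation of $W_1,\dots,W_g$, each of depth at most $t<\Delta$. Start with $\pi^0=\pi$. For $i=1,\dots,g$, extract $P_i$ from $W_i$ with the weights $\pi^{i-1}$, and put $\pi^i_j=\pi_j^{i-1}\varphi_j(P_i)$. We have to bound $I=\sum_j(\pi^g_j-\pi_j)$. The weights only increase, so
$$I\le\mu_t\sum_{i,j}\pi_j^{i-1}a_j(W_i)\le\mu_t\sum_j\pi^g_ja_j(W)\le\mu_t\Bigl(\sum_j\pi_ja_j(W)+MI\Bigr).$$
As $\mu_t/(1-\mu_tM)=\mu_{t+1}$, the claim follows. $\square$

## 4. The solution procedure and its analysis

It remains to prove Proposition 6. We build routes for long paths from routes for their pieces. To keep all loads small, we put prices on the loads and average the answers for several prices. Doing this separately for every pair of end nodes would take quasi-polynomial time.

Instead, we cover the graph by regions whose nodes share a hub. Prices are chosen once for each pair of regions. When there are many regions they are small, and this pays for the many pairs. The restriction to a region takes effect only $s$ levels later in the recursion. The delay allows detours to hubs to be very short while concatenations have few parts.

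Fix an integer $s\ge2$ with $4/(s-1)\le\delta$, and put
$$\Lambda=\lceil\log_2N\rceil,\quad b=\lceil\Lambda^{1/(s-1)}\rceil,\quad K=b^{s+1},\quad d=\lceil\log_bN\rceil,$$
$$\varepsilon=\frac1{10\Lambda},\quad\gamma_i=(1+\varepsilon)^{5i},\quad\theta=5^s,\quad h=\lceil\log_\theta\Lambda\rceil,\quad r=5^{h+1}.$$
Since $N$ is only an upper bound, we may assume that it exceeds any constant depending on $s$. We have $r=O(\Lambda^{1/s})$, $K\ge\Lambda b^2$ and $d\le\Lambda$. Therefore
$$(4h+4)(4r+2)\le b,\qquad10(s+2)\le b,\qquad\frac{(s+2)b}K\le\varepsilon,\qquad\gamma_d\le2. \tag{2}$$

Let $Q$ be a path and $\mathcal R$ a family of node sets. We denote by $\operatorname{cut}(Q,\mathcal R)$ the least number of edges whose removal from $Q$ leaves subpaths each of which is a single node or lies in a member of $\mathcal R$.

A *frame* $\mathcal F=(U;\mathcal R_1,\dots,\mathcal R_s)$ consists of a nonempty node set and $s$ nonempty families of nonempty node sets. A path $Q$ is *$(i,\mathcal F)$-admissible* if it is feasible, lies in $U$, has fewer than $b^i$ edges, and satisfies
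$$\operatorname{cut}(Q,\mathcal R_j)<b^j\qquad(1\le j\le s).$$
Subpaths and reversals of admissible paths are admissible. A *length* is a nonnegative rational function on the edges.

**Proposition 8.** *For $0\le i\le d$, a frame $\mathcal F$ and a length $p$, the procedure* SOLVE$(i,\mathcal F,p)$ *described below returns at most one route for each ordered pair of nodes of $U$, such that:*

(i) *each returned route $W$ has $\|W\|\le b$ and $p(W)\le\gamma_i$;*

(ii) *each returned route is $b^3$-bounded and has depth at most $ib$ and size at most $b^{3i}$;*

(iii) *a $u$–$v$ route is returned whenever an $(i,\mathcal F)$-admissible $u$–$v$ path $Q$ has $p(Q)\le1$.*

For $i=0$ the procedure returns the empty walks. Let $i\ge1$ and assume the proposition for $i-1$. From now on, "admissible" refers to $(i,\mathcal F)$. Put $\gamma'=(1+\varepsilon)^4\gamma_{i-1}\le2$.

### 4.1. Connecting two sets

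The subroutine CONNECT$(A,B,\mathcal R,q)$ takes sets $A,B\subseteq U$, a family $\mathcal R$ and a length $q$. Write $f_0=q$ and $f_j=a_j$ for $1\le j\le k$. Starting with weights $w_0=\dots=w_k=1$, it repeats the following steps $K^4$ times.

1. Put $y_j=w_j/\sum_lw_l$ and $\ell=(\varepsilon q+\sum_jy_jf_j)/(1+\varepsilon)$.
2. For each $R\in\mathcal R_1$ meeting $U$ and each $\tau\in\{1/K,2/K,\dots,1\}$, call
$$\text{SOLVE}\bigl(i-1,\,(U\cap R;\mathcal R_2,\dots,\mathcal R_s,\mathcal R),\,\ell/\tau\bigr).$$
3. Consider the concatenations from $A$ to $B$ with at most $2(s+2)b$ parts, each an edge or a returned route. By dynamic programming, find one, say $W$, that minimizes $\ell$. Stop with failure if there is none or if $\ell(W)>(1+\varepsilon)\gamma_{i-1}$.
4. Record $W$ and multiply each $w_j$ by $1+\varepsilon f_j(W)/K$.

The recorded routes may have different ends in $A$ and $B$.

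**Lemma 9.** *If* CONNECT *succeeds, then each recorded route has $\|W\|\le2(s+2)b^2$, and the mean of each $f_j$ over these routes is at most $\gamma'$. It succeeds whenever an admissible path $Q$ from $A$ to $B$ has $q(Q)\le1$ and $\operatorname{cut}(Q,\mathcal R)<K$.*

**Proof.** The bound on $\|W\|$ follows from (i). By Step 3,
$$\varepsilon q(W)+\sum_jy_jf_j(W)\le(1+\varepsilon)^2\gamma_{i-1}.$$
In particular $q(W)\le2/\varepsilon$, so $f_j(W)\le K$ for all $j$. Each iteration multiplies $\sum_jw_j$ by at most $1+\varepsilon(1+\varepsilon)^2\gamma_{i-1}/K$. It multiplies $w_j$ by at least $(1+\varepsilon)^{f_j(W)/K}$. Hence the mean $\bar f_j$ satisfies
$$K^3\bar f_j\ln(1+\varepsilon)\le\ln(k+1)+K^3\varepsilon(1+\varepsilon)^2\gamma_{i-1}.$$
Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ and $\ln(k+1)\le\varepsilon^2K^3$, we get $\bar f_j\le\gamma'$.

Now let $Q$ be as stated, and put $\mathcal R_{s+1}=\mathcal R$. For each $1\le j\le s+1$, take fewer than $b^j$ edges that realize $\operatorname{cut}(Q,\mathcal R_j)$. Remove every $b^{j-1}$th of them, in their order along $Q$. Also remove every $b^{i-1}$th edge of $Q$. This leaves at most $(s+2)b$ subpaths.

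Each subpath $Q'$ with an edge lies in some $R\in\mathcal R_1$ and is admissible for the corresponding calls in Step 2. In every iteration $\ell(Q)\le1$, so some $\tau$ satisfies $\ell(Q')\le\tau\le\ell(Q')+1/K$. That call returns a route between the ends of $Q'$ of $\ell$-length at most $\gamma_{i-1}\tau$. Together with the removed edges, these routes form a candidate in Step 3. Its $\ell$-length is at most
$$\gamma_{i-1}\bigl(1+(s+2)b/K\bigr)\le(1+\varepsilon)\gamma_{i-1}.\qquad\square$$

### 4.2. Regions and hubs

An admissible path is *short* if its $p$-length is at most $1/K$. The *extent* of a route $W$ is $\max\{\|W\|,Kp(W)\}$. Put $\nu=|U|$ and $x_t=\nu^{1/\theta^t}$. Then $x_0=\nu$, $x_t=x_{t+1}^\theta$ and $x_h\le2$.

The first half of SOLVE runs in phases $t=0,\dots,h$. At the start of phase $t$ we maintain:

$(*)$ The *live* nodes are partitioned into at most $2x_t$ *cells*, each with at most $2\nu/x_t$ nodes. Each cell $A$ has a hub $z_A$, which need not belong to $A$. Every node of $A$ has a stored route to $z_A$ of extent at most $r_t=5^t-1$.

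Initially all nodes of $U$ are live, and each is its own cell and hub.

In phase $t$, every cell $A$ grows a list $L(A)$ of cells, starting from $\{A\}$. Let $R(A)$ denote the union of the current list. A cell $B\notin L(A)$ is tested by calling
$$\text{CONNECT}\bigl(A,\,B,\,\{R(A)\cup B\},\,Kp\bigr).$$
As soon as a test succeeds, we add $B$ to the list and begin testing anew. The growth ends in one of two ways:

- If $t<h$ and $|L(A)|\ge2x_t/x_{t+1}$, we stop at once and call $A$ *open*.
- If all tests for the current list fail, we call $A$ *closed*. The set $R(A)$ becomes a *region of class* $t$, with hub $z_A$.

When $B$ is added, we extend each recorded route at both ends by the stored routes to the hubs, and take the average. By Lemma 9, this is a route from $z_A$ to $z_B$ of extent at most $2r_t+2$.

At the end of the phase, the nodes of closed cells cease to be live. Choose a maximal set of open cells with pairwise disjoint lists. It has at most $x_{t+1}$ members. For each open cell $A$, there are a chosen cell $A'$ and a cell $B\in L(A)\cap L(A')$. Assign the nodes of $A$ to $A'$, and route them through $z_A$ and $z_B$ to $z_{A'}$. These routes have extent at most
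$$r_t+2(2r_t+2)=r_{t+1}.$$
Split the nodes assigned to each $A'$ into cells of $\lceil\nu/x_{t+1}\rceil$ nodes and at most one smaller cell, all with hub $z_{A'}$. This restores $(*)$. In phase $h$ every cell is closed.

**Lemma 10.** *There are at most $2x_t$ regions of class $t$. These regions, and the sets $R(A)\cup B$ tested in phase $t$, have at most $6\nu/x_{t+1}$ nodes. Each node of a region has a route of extent at most $r$ to the hub of the region. Every short path lies in a region.*

**Proof.** Each cell produces at most one region. For $t<h$, the sets in question have at most $(2x_t/x_{t+1}+1)\cdot2\nu/x_t\le6\nu/x_{t+1}$ nodes. For $t=h$ the stated bound exceeds $\nu$. A node of $B\in L(A)$ reaches $z_A$ through $z_B$ with extent at most $3r_t+2\le r$.

Let $Q$ be short, and consider the first phase in which it meets a closed cell $A$. All nodes of $Q$ are live during this phase. Suppose that $Q$ is not contained in $R(A)$. Follow it from $A$, in a suitable direction, to the first node outside $R(A)$. This node lies in a cell $B\notin L(A)$. The subpath followed is short and lies in $R(A)\cup B$. By Lemma 9, the last test of $B$ would have succeeded, a contradiction. $\square$

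### 4.3. Connecting the regions

Let $\mathcal C_t$ be the family of regions of class at most $t$. Consider each ordered pair of regions $R,R'$, possibly equal, and let $t$ be the smaller of their classes. For each $\tau\in\{1/K,\dots,1\}$, the second half of SOLVE calls
$$\text{CONNECT}(R,\,R',\,\mathcal C_t,\,p/\tau).$$

If the call succeeds, we extend the recorded routes to the two hubs and average them, as before. For all $u\in R$ and $v\in R'$, we then attach the routes from $u$ and $v$ to these hubs. The result is a $u$–$v$ route $J$, called a *jump*. By Lemmas 9 and 10,
$$\|J\|\le4r+2,\qquad p(J)\le\gamma'\tau+4r/K. \tag{3}$$

Finally, for each pair $u,v$, SOLVE finds a concatenation of at most $4h+4$ jumps from $u$ to $v$ with minimum $p$-length. It returns this route if that length is at most $\gamma_i$.

**Proof of Proposition 8.** Property (i) follows from (2) and (3).

For (ii), every route formed in the call has loads at most $2(s+2)b^2+2r\le b^3$. Recorded routes have depth at most $(i-1)b+1$. Each phase adds at most 2 to the depth, and the second half adds at most 3. As $2h+6\le b$, the depth is at most $ib$.

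Recorded routes have size at most $\sigma=2(s+2)b\cdot b^{3(i-1)}$. The largest size $\sigma_t$ of a stored route in $(*)$ satisfies $\sigma_0=1$ and $\sigma_{t+1}\le5\sigma_t+2\sigma$. So routes to the hubs of regions have size at most $r\sigma$. Returned routes have size at most $(4h+4)(4r+1)\sigma\le b^{3i}$.

For (iii), let $Q$ be admissible with $p(Q)\le1$. Take its longest short initial subpath, remove the next edge, and repeat. Each removed edge together with the preceding subpath has $p$-length more than $1/K$. Hence fewer than $K$ edges are removed. Let $Q_1,\dots,Q_g$ be the resulting short paths. By Lemma 10, each $Q_l$ lies in a region $R_l$, whose class we denote by $t_l$.

Mark the index $l$ if $t_l$ is strictly larger than all earlier classes, or strictly larger than all later classes. At most $2h+2$ indices are marked, among them $1$ and $g$. For consecutive marked indices $l<l'$,
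$$t_j\le\min\{t_l,t_{l'}\}\qquad(l<j<l'). \tag{4}$$
Indeed, $l$ and $l'$ are successive records from the left, or successive records from the right, or the first and last indices of the largest class.

Divide $Q$ into at most $4h+3$ *sections*: the marked paths $Q_l$, and the parts between consecutive marked paths. A marked path has both ends in $R_l$ and lies in a member of $\mathcal C_{t_l}$. The part between $Q_l$ and $Q_{l'}$ runs from $R_l$ to $R_{l'}$. By (4), its cut number with respect to $\mathcal C_{\min\{t_l,t_{l'}\}}$ is less than $K$.

For each section $S$, choose $\tau$ with $p(S)\le\tau\le p(S)+1/K$. The corresponding call succeeds by Lemma 9, so there is a jump between the ends of $S$. By (2) and (3), these jumps have total $p$-length at most
$$\gamma'+\frac{(4h+3)(4r+2)}K\le\gamma'+\varepsilon\le\gamma_i.\qquad\square$$

### 4.4. Running time

**Lemma 11.** *Let $X$ be the node set of $H$, and let $\mathcal F_0=(X;\{X\},\dots,\{X\})$. At level $d$ with the frame $\mathcal F_0$, the call* CONNECT$(\{u\},\{v\},\{X\},0)$ *takes polynomial time.*

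**Proof.** Let $\kappa=3\theta$. Give families and frames the weights
$$\omega(\mathcal R)=\sum_{R\in\mathcal R}|R|^\kappa,\qquad\omega(\mathcal F)=|U|^\kappa\prod_{j=1}^s\omega(\mathcal R_j)\ \ge1.$$
Consider one call of SOLVE, with frame $\mathcal F$ and $|U|=\nu$. A call of CONNECT with the family $\mathcal R$ makes at most $K^5$ recursive calls for each $R\in\mathcal R_1$. Their frames have total weight at most
$$K^5\sum_{R\in\mathcal R_1}|R|^\kappa\prod_{j=2}^s\omega(\mathcal R_j)\cdot\omega(\mathcal R)=K^5\,\omega(\mathcal F)\,\frac{\omega(\mathcal R)}{\nu^\kappa}. \tag{5}$$

We now add up $\omega(\mathcal R)$ over the calls of CONNECT. By Lemma 10, a set tested in phase $t$ or a region of class $t$ contributes at most
$$(6\nu/x_{t+1})^\kappa=6^\kappa\nu^\kappa/x_t^3.$$
Phase $t$ makes at most $(2x_t)^3$ tests. The first half therefore contributes $O(h\nu^\kappa)$.

In the second half, $O(h^2x_t^2)$ pairs of regions have smaller class $t$. Each pair makes $K$ calls, and $\omega(\mathcal C_t)=O(h\nu^\kappa/x_t^2)$. The second half therefore contributes $O(h^4K\nu^\kappa)$.

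For large $N$ the sum is at most $K^2\nu^\kappa$. By (5), the total weight of the frames grows by a factor of at most $K^7$ from one level of the recursion to the next. Every frame has weight at least 1, and $b^d\le bN$. So the number of calls of SOLVE is at most
$$d\,K^{7d}\,\omega(\mathcal F_0)\le d\,(bN)^{7(s+1)}N^{\kappa(s+1)}.$$

Each route is stored by pointers to its parts, together with its mean edge multiplicities. Apart from recursion, each call then makes polynomially many arithmetic operations. The multiplicities have polylogarithmically many bits. If lengths and loads are kept over a common denominator, their bit length grows by a factor $K^{O(1)}$ per level. It remains polynomial because $K^d\le(bN)^{s+1}$. $\square$

**Proof of Proposition 6.** A feasible $u$–$v$ path is $(d,\mathcal F_0)$-admissible. The call in Lemma 11 therefore succeeds, by Lemma 9. The average $W$ of its recorded routes has $\|W\|\le2$. It is $b^3$-bounded, with depth at most $\Lambda b$ and size at most $b^{3d}\le(bN)^3$.

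Put $\lambda=1/(2\Lambda b^4)$, so that $1/\lambda=O(\log^{1+\delta}N)$. Proposition 7 gives a walk satisfying (1). The extraction follows only one member of each average. Its running time is thus polynomial, by the bounds on size and depth. $\square$

This completes the proofs of Theorems 5 and 1. The procedure uses the routes to the hubs in both directions, so it does not extend to directed graphs. We also do not know whether the factor $\log^\delta n$ can be removed.
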